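# On the Limit Points of Brown's Method for Solving Games

Claude

*Autonomous unpublished manuscript*

Hoffman deduced from his error bound for linear inequalities that the strategies computed by Brown's method approach the set of optimal strategies. We determine how far this conclusion can be improved for the simultaneous form of the method. Up to affine equivalence, the first player's optimal set can be any polytope, and the limit points of that player's strategies can form any nonempty closed connected subset of it. The games have real payoffs, and no tie occurs after a prescribed first move. We also give explicit games, with combinatorial cubes of arbitrary dimensions as optimal sets, in which every pair of optimal strategies is a limit point, whatever the first move and however ties are broken.

## 1. Introduction

Let $A$ be the matrix of a zero-sum game in which the row player maximizes, and let $X^*$ and $Y^*$ be the sets of optimal strategies. In Brown's method, or fictitious play,¹ the vectors $z(t)$ and $w(t)$ count how often each row and column has been used in the first $t$ steps. The rows and columns have the *scores*

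$$U(t)=Aw(t),\qquad V(t)=A^Tz(t). \tag{1}$$

At step $t+1$ a row of greatest score and a column of least score are chosen simultaneously. All scores start at zero, so the first move is free. The computed strategies are $x(t)=z(t)/t$ and $y(t)=w(t)/t$.

Robinson proved that the *gap* $(\max U(t)-\min V(t))/t$ tends to zero. Shapiro proved that it is $O(t^{-\kappa})$, where $\kappa>0$ depends only on the size of $A$.² Both results allow arbitrary tie-breaking. Hoffman's theorem³ bounds the distance from a point to the solutions of a consistent linear system by a constant times the largest violation. Since $x(t)$ and $y(t)$ violate the inequalities defining $X^*$ and $Y^*$ by at most the gap,

$$\operatorname{dist}(x(t),X^*)+\operatorname{dist}(y(t),Y^*)=O(t^{-\kappa}). \tag{2}$$

Approach to the optimal set is the one concrete application that Hoffman gives of his theorem. The nearby solution which the theorem supplies may change with $t$. We ask whether it must at least settle in some special part of $X^*$.

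The closest earlier result is due to Moon.⁴ It shows that $x(t)$ has no limit, under any tie-breaking rule, if no strategy is strictly dominated and $X^*$ is full-dimensional and consists of completely mixed strategies. That theorem does not identify the limit points. Recent lower bounds for Brown's method⁵ concern the size of the gap.

In section 2 we characterize the possible sets of limit points. In a game such as $A=0$, the strategies can be steered at will by manipulating ties, so we allow no ties after the first move. In sections 3 to 5 we give games in which every play fills $X^*\times Y^*$, and we find the limiting distribution.

## 2. The Main Theorem

**Definitions.** A play is *strict* if both choices are unique at every step after the first. The *limit set* of a sequence is the set of limits of its convergent subsequences. The fractional part of $\xi$ is $\{\xi\}$.

**Theorem 1.** *Let $P$ be a convex polytope of dimension $d\ge1$, and let $K\subseteq P$. The following are equivalent.*

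(i) *$K$ is nonempty, closed and connected.*

(ii) *There are a real matrix game, a strict play of it, and an affine bijection $\Phi:P\to X^*$ such that the limit set of $x(t)$ is $\Phi(K)$.*

*The game in* (ii) *can be taken to have $120d+105$ rows, and the play to have gap $O(t^{-1/2})$.*

In particular, the limit set can be all of $X^*$, whatever the shape of $X^*$. The theorem does not prescribe $Y^*$.

Lemma 1 is the familiar direction. Lemma 2 makes Brown's method operate a circuit, and lemmas 3 and 4 build a circuit that traces $K$.⁶

**Lemma 1.** *In any play, the limit set of $x(t)$ is a nonempty closed connected subset of $X^*$.*

*Proof.* By (2), only connectedness needs proof. Suppose the limit set splits into two disjoint nonempty compact parts. The sequence passes infinitely often between small neighborhoods of them, in steps of size $O(1/t)$. It therefore has a limit point in neither part, a contradiction. ∎

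A *circuit* consists of gates $g=1,\dots,G$, which take turns in this order in each round $k=1,2,\dots$. At its turn a gate may *fire*. At any moment, $N_g$ is the number of times $g$ has fired, and $S_g$ is the sum of the indices of the rounds in which it has fired.

Gate $g$ has a *test* $f_g$, a real affine function of the $N_h$ and $S_h$ with $h\ne g$. It fires when its test is positive. The circuit is *admissible* if there is a constant $C$ such that, at the turn of any gate $g$ in any round $k$,

$$f_g\neq0,\qquad -Ck\le f_g\le C. \tag{3}$$

Put $L=4G$ and $\gamma=1-2/L$. We introduce pure strategies $(p,s)$, where $s\in\{0,1\}$ and $p\in\{1,\dots,L\}$ is called the *layer*. Gate $g$ owns layers $4g-3,\dots,4g$.

The *schedule* of the circuit is a sequence of these strategies, divided into phases $n=L+1,L+2,\dots$. Phase $n=Lk+p$ consists of $n$ uses of $(p,s)$, where $s=1$ if the owner of $p$ fires in round $k$, and $s=0$ otherwise.

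For $\varphi\in[0,1]^G$, let $x^\varphi$ be the mixed strategy with weights $\varphi_g/L$ on $(p,1)$ and $(1-\varphi_g)/L$ on $(p,0)$, where $g$ owns $p$.

**Lemma 2.** *For every admissible circuit there are a skew-symmetric matrix $A_0$ of order $8G$ and a vector $u$ with the following properties.*

(a) *If $z$ is the count vector of an initial segment of the schedule, then the next scheduled strategy has the unique greatest coordinate of $u+A_0z$. In phase $n$ this coordinate is $\gamma n+O(1)$.*

(b) *$A_0x^\varphi=0$, provided $\varphi_h=0$ for every $h$ such that $S_h$ occurs in a test.*

*Proof.* We construct one vector of scores to fix the lengths of the phases, and a second to choose between $s=0$ and $s=1$. Both are evaluated along the schedule.

*Lengths of the phases.* Read layers modulo $L$, and let $Z_p$ be the total count of layer $p$. Give both strategies of layer $p$ the score

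$$b_p=b_p^0+Z_{p-1}-Z_{p+1}.$$

The linear part of this score vector $b$ is skew-symmetric. Choose the $b_p^0$ so that, at the start of phase $n=L+1$,

$$b_{n-1}=\gamma(n-1),\qquad b_n=\gamma n,\qquad b_{n+r}=\gamma(n+r)-(n+r-1)\quad(1\le r\le L-2). \tag{4}$$

Phase $n$ adds $n$ to $b_{n+1}$ and subtracts $n$ from $b_{n-1}$. Since $\gamma L=L-2$, it follows that (4) holds at the start of every phase. After $j$ steps of phase $n$, where $0\le j<n$, layer $n$ leads layer $n-1$, layer $n+1$, and the remaining layers by, respectively,

$$\gamma+j,\qquad n-j-\gamma,\qquad\text{at least } n-1. \tag{5}$$

*Choice within a layer.* Let $z^s_{g,i}$ be the count of $(4g-4+i,s)$, for $1\le i\le4$. Except during the turn of $g$,

$$N_g=z^1_{g,2}-z^1_{g,1},\qquad LS_g=z^1_{g,1}-(4g-3)N_g. \tag{6}$$

By (6) we may regard each $f_g$ as an affine function of $z$. Its linear part $\hat f_g$ involves no strategy owned by $g$. Define the linear forms

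$$\sigma_g^s=z^s_{g,1}-2z^s_{g,2}+z^s_{g,3},\qquad \tau_g^s=z^s_{g,2}-2z^s_{g,3}+z^s_{g,4},\qquad r_g=\sigma_g^1+\tau_g^1 .$$

They vanish except during the turn of $g$, because the four phase lengths of a turn are in arithmetic progression.

Identify linear forms with their coefficient vectors. Take $0<\delta<1/C$, and put

$$v(z)=\sum_{g,s}\Big[\tau_g^{1-s}(z)\,\sigma_g^s-\sigma_g^{1-s}(z)\,\tau_g^s\Big]+\delta\sum_g\Big[f_g(z)\,r_g-r_g(z)\,\hat f_g\Big]. \tag{7}$$

The linear part of $v$ is a sum of matrices of the form $aa'^T-a'a^T$, so it is skew-symmetric.

Consider a turn of $g$, with phases $n,\dots,n+3$ and scheduled value $s$. We compute $v$ on the eight strategies owned by $g$.

Throughout the turn $\sigma_g^{1-s}(z)=\tau_g^{1-s}(z)=0$. Hence the first sum in (7) is zero on the four scheduled strategies. On their four companions, which have the value $1-s$, it equals

$$\tau_g^s(z),\qquad -2\tau_g^s(z)-\sigma_g^s(z),\qquad \tau_g^s(z)+2\sigma_g^s(z),\qquad -\sigma_g^s(z).$$

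The $i$th of these expressions is constant during the $i$th phase of the turn, endpoints included. The four constants are

$$0,\qquad -n,\qquad -n-3,\qquad 0. \tag{8}$$

The second sum in (7) is zero on the four strategies with value $0$. On those with value $1$ it equals

$$\delta f_g,\qquad-\delta f_g,\qquad-\delta f_g,\qquad\delta f_g, \tag{9}$$

where $f_g$ is the value of the test, which is constant during the turn.

If $g$ fires, then $0<\delta f_g<1$. If it does not, then $-n<\delta f_g<0$. In both cases (8) and (9) show that, throughout each phase, the scheduled strategy has a strictly greater $v$-score than its companion, and that this score lies in $[-1,1]$.

*Combining the scores.* Each coordinate of $v$ changes by at most a constant $C_1$ per step. Consider a moment in phase $n$ and a layer $q\not\equiv n$. If $q\equiv n-1$, let $\Delta$ be the number of steps since phase $n$ began. Otherwise let $\Delta$ be the number of steps until the next phase of layer $q$ begins.

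In the three cases of (5) we have $\Delta=j$, $\Delta=n-j$, and $\Delta\le2Ln$. Thus $b_n-b_q\ge c(1+\Delta)$, where $c>0$ depends only on $L$. Both $v$-scores in layer $q$ are at most $C_2+C_1\Delta$, where $C_2$ is the maximum of $1$ and the coordinates of $v(0)$.

Define $u$ and $A_0$ by $u+A_0z=b+\varepsilon v(z)$. For a sufficiently small fixed $\varepsilon>0$, the preceding estimates give (a).

For (b), note that $x^\varphi$ gives all layers equal weight. It also annihilates every $\sigma_g^s$, every $\tau_g^s$, and every form $N_g$ in (6). It annihilates $S_h$ when $\varphi_h=0$, and hence every $\hat f_g$. Thus the linear parts of $b$ and $v$ both vanish at $x^\varphi$. ∎

The next lemma stores an infinite list of instructions in one real number.

**Lemma 3.** *Let $\alpha$ be irrational and put $\xi_k=\{k\alpha+\beta\}$. Let $m_1,m_2,\dots$ be any sequence in $\{1,\dots,M\}$. There is a $\lambda>2$ such that the recursion*

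$$T_1=\tfrac12,\qquad k_j=\lceil\lambda T_j\rceil,\qquad T_{j+1}=T_j+k_j$$

*satisfies $\lambda T_j\notin\mathbb Z$ and $(m_j-1)/M<\xi_{k_j}<m_j/M$ for every $j$. Moreover, $k_{j+1}>2k_j$.*

*Proof.* Choose $Q$ so that any $Q$ consecutive terms $\xi_k$ meet all $M$ of the open intervals in question. Choose $k_1\ge Q+2$ with $\xi_{k_1}$ in the required interval, and write

$$I_j=\big((k_j-1)/T_j,\;k_j/T_j\big).$$

Suppose $I_j\subseteq I_1$ has been chosen. Then $T_{j+1}/T_j=1+k_j/T_j>Q+2$. So $I_j$ contains the closed intervals $[(k-1)/T_{j+1},k/T_{j+1}]$ for $Q$ consecutive integers $k$. One of these integers has $\xi_k$ in the required interval, and we take it as $k_{j+1}$.

The closure of $I_{j+1}$ lies in $I_j$, so all the $I_j$ have a common point $\lambda>2$. Finally, $k_{j+1}>\lambda T_{j+1}>2k_j$. ∎

Fix an irrational $\alpha\in(0,1/4)$. Put $h=\alpha/2$ and $H_k=k(k+1)/2$.

**Lemma 4.** *Let $P\subset(0,h)^d$ be a $d$-dimensional polytope, and let $K\subseteq P$ be nonempty, closed and connected. There is an admissible circuit with $15d+13$ gates, including output gates $O_1,\dots,O_d$, with the following properties. The sums $S_g$ are taken at the end of round $k$.*

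(a) *The vector $\pi(k)=(S_{O_1},\dots,S_{O_d})/H_k$ lies in $P$ for all large $k$, and its limit set is $K$.*

(b) *Every other gate satisfies $S_g=\varphi_gH_k+O(k)$ for a constant $\varphi_g\in[0,1]$.*

(c) *Only one sum $S_g$ occurs in the tests. Its gate is not an output and has $\varphi_g=0$.*

*Proof.* *The instructions.* The circuit will maintain levels $\theta_1,\dots,\theta_{2d}$, divided into two banks $(\theta_1,\dots,\theta_d)$ and $(\theta_{d+1},\dots,\theta_{2d})$. One bank is *live*, with entries in $(0,h)$. The other is *parked*, with entries in $[-h,0)$. The live bank will determine the output frequencies while the parked bank is adjusted.

Fix $\omega\in(0,h)$ with $\omega/h$ irrational. We use $M=4d+3$ instructions, the $m$th of which adds a fixed vector $\Delta_m$ to $\theta$:

- do nothing;
- add $\omega$ or $\omega-h$ to one level;
- exchange the roles of the banks, by adding $h$ to one bank and subtracting $h$ from the other.

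Instructions of the second kind rotate a parked level irrationally on the circle $[-h,0)$. They can therefore bring it arbitrarily close to any desired value without making it live.

There is a sequence $p^{(0)},p^{(1)},\dots$ in the interior of $P$ which has limit set $K$ and whose consecutive differences tend to zero. Indeed, for each $r$, compactness and connectedness give a finite chain in $K$, with steps shorter than $1/r$, which begins and ends at a fixed point and comes within $1/r$ of all of $K$. Concatenate these chains and move their points into the interior by amounts tending to zero.

Initially the first bank is $p^{(0)}$ and the second is parked. Let $\theta(k)$ be the levels after round $k$, in which at most one instruction is executed. Put $\theta_0(k)=\alpha$, and define

$$\psi_a(k)=(k+1)\alpha+\beta-\theta_a(k)\quad(0\le a\le2d),\qquad \xi_k=\{\psi_0(k)\}.$$

The increments of each $\psi_a$ lie in $[h,3h]\subset(0,1)$. Choose $\beta\in(0,1)$ so that no $\xi_k$ is a multiple of $1/M$ and no $\psi_a(k)$ can be an integer, whatever instructions are used. Only countably many values of $\beta$ are excluded.

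Define

$$D(k)=1+\sup\big|\,\#\{i\in J:\xi_i<c\}-c|J|\,\big|,$$

where the supremum is over $c\in[0,1]$ and sets $J$ of at most $k$ consecutive integers. An irrational rotation is equidistributed uniformly in its starting point, so $D(k)=o(k)$.

We list the instructions in stages $i=1,2,\dots$, starting from $q^{(0)}=p^{(0)}$. Stage $i$ has three parts.

1. Adjust the parked bank until adding $h$ to its entries would give an interior point $q^{(i)}$ of $P$ within $1/i$ of $p^{(i)}$.
2. Do nothing until the next instruction has an index $j$ so large that, for every $k\ge j$, the number $6D(k)/k$ is less than the distance in the maximum norm from $\{q^{(0)},\dots,q^{(i)}\}$ to the complement of $P$.
3. Exchange the banks.

Apply lemma 3 to this list, obtaining $\lambda$ and the $k_j$. The $j$th instruction will be executed in round $k_j\ge j$.

*The gates.* For each $X$ among $R_0,\dots,R_{2d},E$ we use three gates $X^-,X,X^+$, and write $[X]=N_{X^-}-N_{X^+}$. There are also a gate $I$, gates $W_m,W_m^+$ for $1\le m\le M$, and the outputs. This makes $15d+13$ gates. Their order is

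$$I;\quad R_0^-,R_0;\quad E^-,E;\quad W_1,\dots,W_M;\quad R_1^-,R_1,\dots,R_{2d}^-,R_{2d};$$
$$O_1,\dots,O_d;\quad R_0^+,\dots,R_{2d}^+;\quad W_1^+,\dots,W_M^+;\quad E^+.$$

In the tests we use the affine abbreviations

$$k=N_I,\qquad \xi=k\alpha+\beta-N_{R_0},\qquad T=S_E+\tfrac12,\qquad \nu_a=\lfloor\psi_a(0)\rfloor+N_{R_a},$$

$$\theta^{\rm new}=\theta(0)+\sum_{m=1}^M(N_{W_m}-N_{W_{m-1}})\Delta_m,$$

where $N_{W_0}=0$. Define $\theta^{\rm old}$ in the same way from the $W_m^+$, and put $\theta_0^{\rm new}=\theta_0^{\rm old}=\alpha$.

| Gate | Test |
|---|---|
| $I$ | $1$ |
| $X=R_a$ or $E$ | $[X]-\frac12$ |
| $R_a^-$ | $(k+1)\alpha+\beta-\theta_a^{\rm new}-\nu_a-1$ |
| $R_a^+$ | $\nu_a-(k\alpha+\beta-\theta_a^{\rm old})$ |
| $E^-$ | $k-\lambda T$ |
| $E^+$ | $T-k-(k-1)/\lambda$ |
| $W_m$ and $W_m^+$ | $[E]-1+m/M-\xi$ |
| $O_a$ | $2[R_0]+[R_a]+[R_{d+a}]-\frac52$ |

No test involves its own gate. We check, by induction on the rounds, that $X^-,X,X^+$ fire together, as do $W_m,W_m^+$. Assume this for all earlier rounds. Then, between the turns of $X^-$ and $X^+$, the number $[X]$ is $1$ if $X^-$ has fired in the current round and $0$ otherwise. So $X$ copies $X^-$. The other gates behave as follows.

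- The test of $E^-$ lies in $(0,1)$ when $k=k_j$, and is negative otherwise. In round $k_j$ the test of $E^+$ is $T_j-(k_j-1)/\lambda\in(0,1/\lambda)$. It then falls by $1+1/\lambda$ per round until $E$ next fires, and it is negative before round $k_1$. Thus all three gates fire exactly in the rounds $k_j$.

- The tests of $R_0^-$ and $R_0^+$ at their turns are the numbers
$$\psi_a(k)-\lfloor\psi_a(k-1)\rfloor-1,\qquad \lfloor\psi_a(k)\rfloor-\psi_a(k-1) \tag{10}$$
with $a=0$. Both are nonzero, and both are positive exactly when $\lfloor\psi_a\rfloor$ increases. Hence $\xi=\xi_k$ after the turn of $R_0$.

- The gates $W_m$ and $W_m^+$ fire exactly when $k$ is some $k_j$ and $\xi_k<m/M$. By lemma 3, the listed instruction is added to $\theta^{\rm new}$. At the turns where they are read, $\theta^{\rm new}=\theta(k)$ and $\theta^{\rm old}=\theta(k-1)$.

- Consequently (10) also gives the tests of $R_a^-$ and $R_a^+$ for $a\ge1$, and $\nu_a=\lfloor\psi_a(k)\rfloor$ after the round.

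This completes the induction. All tests are nonzero at their turns, and all but those of $E^-$ and $E^+$ are bounded there. These two are bounded above and have size $O(k)$, since $S_E\le2k$. So the circuit is admissible.

The gates $E^-,E,E^+,W_m,W_m^+$ fire only in the rounds $k_j$, so they satisfy (b) with $\varphi_g=0$. The gates $R_a^-,R_a,R_a^+$ have $N_g=\alpha k+O(1)$, and partial summation gives (b) with $\varphi_g=\alpha$. The gate $I$ has $\varphi_g=1$. Property (c) holds with the gate $E$.

*The outputs.* Let $q(k)$ be the live bank after round $k$. Suppose $k$ is not one of the $k_j$. Then $R_a$ fires exactly when $\{\psi_a(k)\}<\alpha$. If $R_0$ fires, then $\xi_k<\alpha$ and $\{\psi_a(k)\}=\xi_k+\alpha-\theta_a$. Thus $R_0$ and $R_a$ both fire exactly when $\xi_k<\theta_a$. Parked levels are negative, so $O_a$ fires exactly when $\xi_k<q_a(k)$.

Cut $\{1,\dots,k\}$ into blocks, beginning a new block at each $k_j$. The vector $q$ is constant on each block, and the right endpoints of the blocks sum to at most $3k$. Partial summation on each block gives

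$$\Big|S_{O_a}-\sum_{i\le k}i\,q_a(i)\Big|\le3kD(k).$$

The term $1$ in the definition of $D$ covers the first round of each block. Hence

$$\|\pi(k)-\bar q(k)\|_\infty\le\frac{6D(k)}k,\qquad\text{where}\quad \bar q(k)=\frac1{H_k}\sum_{i\le k}i\,q(i). \tag{11}$$

Between the $i$th exchange and the next, $\bar q(k)$ is a convex combination of $q^{(0)},\dots,q^{(i)}$. By part 2 of stage $i$ and the convexity of $P$, (11) shows that $\pi(k)\in P$ from the first exchange onward.

For fixed $r$, at most $r+1$ instructions are executed between rounds $2^{-r}k$ and $k$. Each changes $q$ by an amount tending to zero as $k\to\infty$. The earlier rounds have total weight $4^{-r}+o(1)$ in $\bar q(k)$. Therefore $\bar q(k)-q(k)\to0$. By (11), $\pi(k)$ has the same limit set as $q^{(i)}$, namely $K$. ∎

**Proof of the theorem.** Lemma 1 shows that (ii) implies (i). Assume (i). After an affine change of coordinates, $P\subset(0,h)^d$. Take the circuit of lemma 4, and the corresponding $A_0$ and $u$ of lemma 2.

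Add a constant to all coordinates of $u$, large enough that $u>0$ and that the greatest score in phase $n$ is always at least $\gamma n$. We install these initial scores by the device used by Wang.⁵ Adjoin a strategy $0$ and form

$$A_1=\begin{pmatrix}0&-u^T\\ u&A_0\end{pmatrix}.$$

Let both players begin with strategy $0$. As long as they make the same choices, $V=-U$, and the row score of strategy $0$ is nonpositive. By lemma 2(a), the play is strict and both players follow the schedule. Since $n$ is of order $\sqrt t$, the gap is $O(t^{-1/2})$.

For $q\in P$, let $\Phi(q)$ be $x^\varphi$ with weight zero on strategy $0$, where $\varphi_{O_a}=q_a$ and the other $\varphi_g$ are those of lemma 4(b). The map $\Phi$ is affine and injective, and we extend it affinely to $\mathbb R^d$. For $t$ in round $k$,

$$z(t)=L^2H_k\,\Phi(\pi(k))+O(k),\qquad t=L^2H_k+O(k). \tag{12}$$

So the limit set of $x(t)$ is $\Phi(K)$.

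It remains to make $\Phi(P)$ the exact optimal set. Write the cone generated by $\Phi(P)$ as $\{x:c_j\cdot x\ge0\text{ for all }j\}$, with finitely many $c_j$. By (12) and lemma 4(a), there is a constant $C_3>0$ such that $c_j\cdot z(t)\ge-C_3n$ throughout phase $n$.

Append to $A_1$ the columns $\eta c_j$, where $0<\eta<\gamma/C_3$. Their scores exceed $-\gamma n$, so they are never chosen or tied for choice after the first step. The play and its gap are unchanged.

By lemmas 2(b) and 4(c), $A_0\Phi(q)=0$ for $q\in P$, with coordinate $0$ omitted. Thus $\Phi(q)$ earns at least $0$ against every column. Used by the column player, it concedes at most $0$ to every row. The value is therefore $0$, and $\Phi(P)\subseteq X^*$. The appended columns force $X^*\subseteq\Phi(P)$. The number of rows is $8(15d+13)+1=120d+105$. ∎

## 3. Games in Which Every Play Fills the Optimal Sets

Theorem 1 uses a particular first move and a real number $\lambda$ chosen for the purpose. For certain polytopes, the whole optimal set is filled without either device.

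Given $0<a_i<b_i$ for $1\le i\le d$, let $B$ be the matrix with rows $0,\dots,d$ whose first column is zero and whose other columns are

$$e_i-a_ie_0,\qquad b_ie_0-e_i\qquad(1\le i\le d).$$

Here $e_0,\dots,e_d$ are the unit vectors. The use of a constant column to freeze the row scores is as in Moon's examples.⁴

The value of $B$ is $0$, and its optimal row strategies form the combinatorial cube

$$X(B)=\Big\{x\ge0:\ \sum_i x_i=1,\quad a_ix_0\le x_i\le b_ix_0\ \ (1\le i\le d)\Big\}.$$

An interior point of $X(B)$ earns a positive amount against every nonzero column. So the zero column is the only optimal column strategy.

Put $\ell_i=\log(b_i/a_i)$. The coordinates $u_i=\log\big(x_i/(a_ix_0)\big)$ identify $X(B)$ with the box $Q=\prod[0,\ell_i]$. Let $\mu$ be the probability measure on $X(B)$ that is uniform in these coordinates. We treat two cases.

**Case I.** The game is $B$. We let $\mu'$ be the point mass on its optimal column strategy.

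**Case II.** Let $B'$ be a second matrix of the same kind, of any dimension, with data $a_i',b_i',\ell_i',\mu'$. The game has rows $(i,j')$, columns $(j,i')$, and payoffs $B_{ij}-B'_{i'j'}$. As shown in section 5, its optimal sets are copies of $X(B)$ and $X(B')$.

**Theorem 2.** *Suppose that the numbers $1/\ell_i$, together with the $1/\ell_i'$ in case II, are linearly independent over the rationals. Suppose also that one of the following holds:*

(α) *all the parameters $a_i,b_i$ (and $a_i',b_i'$) are irrational, and the first move and the tie-breaking are arbitrary;*

(β) *ties are broken in favor of the first strategy, pairs being ordered lexicographically.*

*Then for every continuous function $f$,*

$$\lim_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{f(x(t),y(t))}t=\iint f\,d\mu\,d\mu'. \tag{13}$$

*In particular, the limit set of $(x(t),y(t))$ is all of $X^*\times Y^*$.*

The independence and irrationality conditions hold for almost all parameters. Under (β) the payoffs can be integers. For example, in the game

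$$\begin{pmatrix}0&-1&2&-1&3\\0&1&-1&0&0\\0&0&0&1&-1\end{pmatrix}$$

the limit set of $x(t)$ is the entire quadrilateral $x_0\le x_1\le2x_0$, $x_0\le x_2\le3x_0$.

For integer examples of all dimensions, take the lower parameters equal to $1$ and the upper parameters to be distinct integers of the form $3\cdot2^r$. By the Gelfond–Schneider theorem, $\zeta=\log3/\log2$ is transcendental. The numbers $1/(\zeta+r)$ are therefore linearly independent over the rationals.

Both cases rest on one lemma about the game $B$. Call a step *regular* if the zero column is chosen. Let $r(t)$ be the row chosen at step $t$, and let $u(t)$ be the coordinate vector of $x(t)$, which is defined for large $t$ by (2).

Let $\mathbb T=\prod(\mathbb R/\ell_i\mathbb Z)$ and $\mathbf 1=(1,\dots,1)$. For $0\le r\le d$ define

$$\Gamma(r,u)=u^{[r]}+(\log x_0(u))\mathbf 1\in\mathbb T,\qquad x_0(u)=\Big(1+\sum_i a_ie^{u_i}\Big)^{-1}.$$

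Here $u^{[0]}=u$, and for $r\ge1$ the vector $u^{[r]}$ is $u$ with its $r$th coordinate replaced by zero.

**Lemma 5.** *In a play of $B$ under* (α) *or* (β)*, the sum of $1/t$ over the irregular steps is finite. There is a $\vartheta\in\mathbb T$ such that, along the regular steps,*

$$\Gamma(r(t),u(t))=\vartheta-(\log t)\mathbf 1+o(1). \tag{14}$$

*Proof.* By (2), only $O(t^{1-\kappa})$ of the first $t$ steps are irregular. This proves the first assertion. Also by (2), every $z_i(t)$ is of order $t$.

From step 2 onward, a step is irregular exactly when some column has negative score. Under (β) this is immediate. Under (α), no nonzero column has score zero when $z_0>0$, while some score is negative when $z_0=0$ and $z\neq0$. Step 2 is always irregular.

Consider a maximal run of regular steps after step 2. The column used just before the run had a negative score, which became nonnegative in one step. That column has exactly one positive entry, say in row $r$, so row $r$ was used at that step. Row $r$ thus had a greatest score, and its score alone increased. It is now the unique best row. It remains so throughout the run, because the zero column changes no row score. The run is finite, since row $r$ has a negative entry.

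If $r\ge1$, the column preceding the run was $e_r-a_re_0$, and the only column whose score falls during the run is $b_re_0-e_r$. So $z_0$ stays fixed during the run, while

$$z_r\ \text{ goes from }\ a_rz_0+O(1)\ \text{ to }\ b_rz_0+O(1). \tag{15}$$

For $i\ge1$, let $\tilde z_i(t)=z_i(t)$, except that during a run of row $i$ we keep $\tilde z_i$ at its value just before the run. Then $\tilde z_i$ changes only at irregular steps. By (15), each change alters $\log\tilde z_i$ by $O(1/t)$ modulo $\ell_i$. These changes are summable, so $\log(\tilde z_i/a_i)$ converges modulo $\ell_i$ to some $\vartheta_i$.

At a regular step, $\log(\tilde z_i/a_i)$ equals $u_i+\log z_0$ if $i\ne r(t)$, and $\log z_0+o(1)$ if $i=r(t)$. Since $z_0=tx_0$, this is (14). ∎

## 4. Case I

Let $\Omega=\{0,\dots,d\}\times Q$. Give the points $(r(t),u(t))$ with $t\le T$ weights proportional to $1/t$, and let $\rho$ be a weak limit of these probability measures along a sequence $T\to\infty$. By (2), $\rho$ is carried by $\Omega$.

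At the point $\vartheta-(\log t)\mathbf 1$, a nontrivial character of $\mathbb T$ is a constant multiple of $t^{\mathrm i\omega}$, with $\omega$ real. The independence hypothesis gives $\omega\neq0$, so the sums $\sum_{t\le T}t^{-1+\mathrm i\omega}$ are bounded. By lemma 5, $\Gamma$ therefore carries $\rho$ to the uniform measure on $\mathbb T$. In particular, the compact set $\Gamma(\Omega)$ is all of $\mathbb T$.

The gradient of $\log x_0(u)$ is $-(x_1,\dots,x_d)$. It follows that the Jacobian of $\Gamma(r,\cdot)$ has absolute value $x_r(u)$, for every $r=0,\dots,d$. The area formula gives

$$\int_{\mathbb T}\#\big(\Omega\cap\Gamma^{-1}(p)\big)\,dp=\sum_{r=0}^d\int_Qx_r(u)\,du=\operatorname{vol}Q=\operatorname{vol}\mathbb T. \tag{16}$$

Since $\Gamma$ is onto, almost every point of $\mathbb T$ has exactly one preimage in $\Omega$.

Hence only one probability measure on $\Omega$ is carried by $\Gamma$ to the uniform measure: its value on a closed set $F$ must be the uniform measure of $\Gamma(F)$. By the area formula again, this measure is the one with density $x_r(u)/\operatorname{vol}Q$ on $\{r\}\times Q$. Call it $\rho_0$.

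Every weak limit thus equals $\rho_0$. Since $\sum_r x_r=1$, the marginal of $\rho_0$ on $Q$ is uniform, which proves (13). The measure $\mu$ is positive on every neighborhood of every point of $X(B)$, so every such point is a limit point.

## 5. Case II

Let a mixed row strategy have marginal $x$ on the index $i$ and marginal $y'$ on the index $j'$. It guarantees

$$\min_j(B^Tx)_j-\max_{i'}(B'y')_{i'}.$$

This is at most $0$, with equality exactly when $x\in X(B)$ and $y'$ is concentrated on the zero column of $B'$. Such marginals determine the strategy. The same argument applies to the column player. So the value is $0$, and $X^*$ and $Y^*$ are affine copies of $X(B)$ and $X(B')$.

The score of a pair is a sum of two terms, one for each index. Consequently every play consists of a play of $B$ and a play of $B'$, with the roles of the players interchanged in the latter. Condition (α) or (β) passes to both, because each set of best pairs is a Cartesian product.

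Apply lemma 5 to the two plays, using primes for the second. Let $\rho$ be a weak limit of the distributions of $(r(t),u(t),r'(t),u'(t))$, weighted as before. The joint independence of the $1/\ell_i$ and $1/\ell_i'$ shows, as in section 4, that $\Gamma\times\Gamma'$ carries $\rho$ to the uniform measure on $\mathbb T\times\mathbb T'$.

By (16), almost every point of this torus has exactly one preimage in $\Omega\times\Omega'$. Therefore $\rho=\rho_0\times\rho_0'$, which gives (13). The support of $\mu\times\mu'$ is $X^*\times Y^*$, so every optimal pair is a limit point. By (2) there are no others. This completes the proof of theorem 2. ∎

---

¹ G. W. Brown, Iterative solution of games by fictitious play, in *Activity Analysis of Production and Allocation*, Wiley, 1951, 374–376.

² J. Robinson, An iterative method of solving a game, *Ann. of Math.* 54 (1951), 296–301. H. N. Shapiro, Note on a computation method in the theory of games, *Comm. Pure Appl. Math.* 11 (1958), 587–593.

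³ A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265. The application to Brown's method opens section 3 there.

⁴ J. Moon, Zero-sum fictitious play cannot converge to a point, arXiv:2604.07544 (2026).

⁵ C. Daskalakis and Q. Pan, A counter-example to Karlin's strong conjecture for fictitious play, FOCS 2014, 11–20. Y. Wang, Tie-breaking agnostic lower bound for fictitious play, arXiv:2507.09902 (2025). J. Abernethy, J. Lazarsfeld and A. Wibisono, Arbitrarily slow polynomial convergence of fictitious play, arXiv:2610.08768 (2026). Wang also exploits the linearly growing phases of rock-paper-scissors, of which (4) is a version with $L$ strategies.

⁶ Computation has been embedded in other game dynamics: see G. P. Andrade, R. Frongillo and G. Piliouras, No-regret learning in games is Turing complete, arXiv:2202.11871 (2022), which treats replicator dynamics in general matrix games. The gates $X^+$ and $W_m^+$ of lemma 4 erase a temporary record by computing it a second time. This idea is from C. H. Bennett, Logical reversibility of computation, *IBM J. Res. Develop.* 17 (1973), 525–532.
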